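\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{enumitem}
\usepackage[british]{babel}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ord}{\operatorname{ord}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remarks}[theorem]{Remarks}

\begin{document}
\title{Rectangular Holes in the Ambiguity Function\\ and STFT Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Whether a window in $\C^d$ does STFT phase retrieval depends only on the zero set of its ambiguity function, and a large central square of zeros is known to be harmless. It is less clear that a window can have such a zero set. We ask which rectangles are zero sets of ambiguity functions, and we answer this question in every dimension. For $1\le w,h<d$, a $w\times h$ rectangle centred at $(\frac d2,0)$ or $(0,\frac d2)$ occurs if and only if $w+h\le d$, one centred at $(\frac d2,\frac d2)$ occurs if and only if $w+h+\min\{w,h\}\le d+1$, and no other position is possible. Asymptotically, a central square can thus cover one ninth of the plane and no more, even in prime dimensions. On an axis, one quarter is attained by explicit windows doing phase retrieval. In $L^2(\R)$, we show that plus-shaped ambiguity supports do not exist at all.
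\end{abstract}

\section{Introduction}

A window $g\in\C^d$ does phase retrieval for the short-time Fourier transform (STFT) if every signal $f\in\C^d$ is determined, up to a global phase, by the moduli of
\begin{equation*}
V_gf(k,l)=\sum_{j=0}^{d-1}f_j\overline{g_{j-k}}e^{-2\pi ijl/d}\qquad(k,l\in\Z_d).
\end{equation*}
This property depends only on the set $Z(g)$ of zeros of the ambiguity function $V_gg$. It holds if $Z(g)$ is empty and fails if $Z(g)$ contains a full column \cite{BF} or, by duality, a full row. Certain zero sets with one or two elements are treated in \cite{B23}.

A much larger admissible set was found by Bartusel \cite[Corollary 3.2]{B26}. Phase retrieval holds as soon as $V_gg$ has no zero on the plus shape
\begin{equation*}
\Omega_m=\left(\{-m,\dots,m\}\times\Z_d\right)\cup\left(\Z_d\times\{-m,\dots,m\}\right),
\end{equation*}
where $m>\frac{d-1}{3}$, or $m>\frac{d-1}{4}$ if $d$ is prime. This leaves room for a square hole of side about $\frac d3$ or $\frac d2$, respectively. Producing such a hole means solving a number of equations proportional to $d^2$ in only $d$ unknowns. The holes constructed in \cite{B26} have sides $2$ and $4$ and require $d$ to be odd. A parameter count given there suggests that the method might reach side $\frac d3$ in odd dimensions, though not $\frac d2$, and the construction of suitable windows is left open.

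In this paper, we ask which rectangles, of any size, shape and position, are zero sets of ambiguity functions. We give a complete answer. It solves the construction problem for side $\frac d3$ and shows that no method can do better. It also shows that the possible size of a hole depends on its position.\\

Other restrictions on ambiguity functions have been studied before. The cardinality of the support of the finite STFT is investigated in \cite{KPR}. In sequence design, one considers zones of zeros surrounding the origin, whose area is only of order $d$ \cite{YZ}. For windows in $L^2(\R^n)$, de Dios Pont, Jaming, Liehr and Taylor \cite{DJLT} ask which open sets can occur as holes. They realise small holes of arbitrary shape, exclude certain annuli and prove that bounded holes do not prevent phase retrieval. Our continuous result is complementary, as it concerns unbounded holes.

\subsection{Structure of the paper}

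We start with two explicit families of windows whose zero sets are rectangles (Theorems \ref{thm:central} and \ref{thm:axial}). We then show that any larger rectangle of zeros in the same position extends to a full strip of zeros (Theorems \ref{thm:perimeter} and \ref{thm:rigid}). The second of these obstructions is the main part of the work.

Together, these results give our main theorem (Theorem \ref{thm:main}): a rectangle of width $w$ and height $h$ equals $Z(g)$ for some $g\in\C^d$ if and only if
\begin{align*}
&\text{its centre is }\left(\tfrac d2,0\right)\text{ or }\left(0,\tfrac d2\right)\text{ and }w+h\le d,\quad\text{or}\\
&\text{its centre is }\left(\tfrac d2,\tfrac d2\right)\text{ and }w+h+\min\{w,h\}\le d+1.
\end{align*}
These windows do phase retrieval unless one side has length $d-1$. In particular, a proper subset of the form $\Omega_m$ is an ambiguity support exactly when $m\ge\frac{d-2}{3}$ (Corollary \ref{cor:sizes}).\\

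Finally, we turn to $L^2(\R)$. An ambiguity function that vanishes on a half-strip either vanishes on the whole strip or is supported in another strip (Theorem \ref{thm:cont}). Hence the plus-shaped supports discussed in \cite[Section 4]{B26} do not exist, and a window doing phase retrieval has no unbounded open convex hole (Corollary \ref{cor:cont}).

\subsection{Notation}

Throughout, $d\ge2$ and $q:=e^{2\pi i/d}$. Vectors in $\C^d$ are identified with $d$-periodic sequences. We put $\hat f_l:=\sum_{j=0}^{d-1}f_jq^{-jl}$, $(T_kf)_j:=f_{j-k}$ and $(M_lf)_j:=q^{jl}f_j$, and we write $\delta_j$ for the standard basis vectors. The unit circle is $\T$ and the open unit disc is $\D$.

An \emph{interval} in $\Z_d$ is a set of $n$ consecutive residues with $1\le n\le d-1$. A \emph{rectangle} is a product $K\times L$ of two intervals, and we always denote its width and height by $w:=|K|$ and $h:=|L|$. For integers $0\le a\le\frac d2-1$, let
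\begin{equation*}
I_a:=\{-a,\dots,a\}\qquad\text{and}\qquad O_a:=\{a+1,\dots,d-a-1\}=\Z_d\setminus I_a.
\end{equation*}

For a nonzero rational function $F$, we denote by $\ord_\zeta F$ its order at $\zeta\in\C\cup\{\infty\}$, which is negative at poles. We set $F^*(z):=\overline{F(1/\overline z)}$, so that $F^*=\overline F$ on $\T$.

\section{Windows with a rectangular hole}

In this section, we construct all the windows needed for the classification. We first fix the terminology and collect some standard facts.

\begin{definition}
For $f,g\in\C^d$, let $V_gf(k,l):=\langle f,M_lT_kg\rangle$ and
\begin{equation*}
Z(g):=\{(k,l)\in\Z_d^2\mid V_gg(k,l)=0\}.
\end{equation*}
The window $g$ \emph{does phase retrieval} if $|V_gf|=|V_g\tilde f|$ implies $\tilde f\in\T f$ for all $f,\tilde f\in\C^d$.
\end{definition}

\begin{lemma}\label{lm:basic}
Let $f,\tilde f,g\in\C^d$ with $g\ne0$.
\begin{enumerate}[label=\alph*)]
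\item\label{it:sym} We have $Z(g)=-Z(g)$ and $(0,0)\notin Z(g)$.
\item\label{it:dual} We have $(k,l)\in Z(\hat g)$ if and only if $(-l,k)\in Z(g)$.
\item\label{it:rel} We have $|V_gf|=|V_g\tilde f|$ if and only if $V_ff=V_{\tilde f}\tilde f$ outside $Z(g)$.
\item\label{it:vdm} If $f\ne0$ and $\hat f$ vanishes on an interval of length $n$, then $|\supp(f)|>n$.
\end{enumerate}
\end{lemma}

\begin{proof}
For \ref{it:sym}--\ref{it:rel}, see \cite[Section 2]{B26}. Part \ref{it:vdm} follows from the invertibility of Vandermonde matrices, as in \cite{DS}.
\end{proof}

The only intervals with $K=-K$ are the sets $I_a$ and $O_a$. By Lemma \ref{lm:basic} \ref{it:sym}, a rectangular zero set must therefore be of one of the following two kinds.

\begin{definition}
A rectangle is called \emph{central} if it has the form $O_a\times O_b$, and \emph{axial} if it has the form $O_a\times I_b$ or $I_b\times O_a$.
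\end{definition}

The column $V_gg(k,\cdot)$ is the Fourier transform of $j\mapsto g_j\overline{g_{j-k}}$. Our windows will depend on a parameter $\zeta\in\D$ in such a way that the next lemma gives the exact support of every column.

\begin{lemma}\label{lm:generic}
Let $s\in\Z$ and let $\alpha(x)=\sum_{n\ge0}\alpha_nx^n$ and $\beta(y)=\sum_{m\ge0}\beta_my^m$ be holomorphic on $\D$. For almost every $\zeta\in\D$, the Fourier transform of
\begin{equation*}
j\mapsto q^{sj}\,\alpha\left(\overline\zeta q^j\right)\beta\left(\zeta q^{-j}\right)
\end{equation*}
has the support $\{s+n-m \bmod d\mid\alpha_n\beta_m\ne0\}$.
\end{lemma}

\begin{proof}
The Fourier coefficient at $l$ equals $d\sum\alpha_n\beta_m\overline\zeta^{\,n}\zeta^m$, where the sum runs over all pairs with $s+n-m\equiv l\pmod d$. This is a real-analytic function of $\zeta$. Unless all the products $\alpha_n\beta_m$ in the sum vanish, it is not identically zero, and its zeros form a null set.
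\end{proof}

In the central case, we use a rational function whose denominator is cancelled precisely for the shifts in $O_a$.

\begin{theorem}\label{thm:central}
Let $O_a\times O_b$ be a central rectangle with $2w+h\le d+1$, or equivalently $w\le b+1$. Put
\begin{equation*}
C(x):=(1+x)^{b+1-w}\prod_{n\in O_a}\left(1-q^nx\right)\qquad\text{and}\qquad g_j:=\frac{C\left(\overline\zeta q^j\right)}{1-\zeta q^{-j}}.
\end{equation*}
Then, $Z(g)=O_a\times O_b$ holds for almost every $\zeta\in\D$.
\end{theorem}

\begin{proof}
The polynomial $C$ has degree $b+1$, and its coefficients are real since $O_a=-O_a$. Every $n\in O_a$ satisfies $|n-\frac d2|\le\frac{w-1}{2}\le\frac b2<\frac d4$. Thus, all zeros of $C$ lie in the open left half-plane.

Fix $k\in\Z_d$ and write $x=\overline\zeta q^j$ and $y=\zeta q^{-j}$. Then,
\begin{equation*}
g_j\overline{g_{j-k}}=\frac{C(x)}{1-y}\cdot\frac{C(q^ky)}{1-q^{-k}x}=\alpha(x)\,\alpha(q^ky),\qquad\text{where }\alpha(x):=\frac{C(x)}{1-q^{-k}x}.
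\end{equation*}
If $k\in O_a$, then $\alpha$ is a polynomial of degree $b$ with all zeros in the open left half-plane. By the Gauss--Lucas theorem, none of $\alpha,\alpha',\dots,\alpha^{(b)}$ vanishes at $0$. Hence $\alpha_0,\dots,\alpha_b$ are nonzero, and Lemma \ref{lm:generic} gives $\supp(V_gg(k,\cdot))=I_b$ for almost every $\zeta$.

If $k\notin O_a$, then $C(q^k)\ne0$. Here we use that $\frac d2\in O_a$ for even $d$. It follows that $\alpha_n=q^{-kn}C(q^k)\ne0$ for all $n>b$, and Lemma \ref{lm:generic} gives $\supp(V_gg(k,\cdot))=\Z_d$ for almost every $\zeta$.
\end{proof}

In the axial case, we use a quotient of two products of the kind known as cyclic quantum dilogarithms \cite{FK}. No result about these functions will be needed.

\begin{theorem}\label{thm:axial}
Let $O_a\times I_b$ be an axial rectangle with $w+h\le d$, or equivalently $b\le a$. For $\zeta\in\D$, define $(p_j)_{j\in\Z}$ by $p_0=1$ and $p_j=(1-\overline\zeta q^j)p_{j-1}$, and choose $c\in\T$ with $c^d=(1-\zeta^d)/(1-\overline\zeta^{\,d})$. For $\varepsilon>0$, put
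\begin{equation*}
g_j:=c^j\,e^{-\pi ij(j+d)/d}\left(1+\varepsilon\overline\zeta q^j\right)^{a-b}\frac{p_j}{\overline{p_{j+a+1}}}.
\end{equation*}
Then, $g$ is $d$-periodic. For all but finitely many $\varepsilon$, we have $Z(g)=O_a\times I_b$ for almost every $\zeta\in\D$.
\end{theorem}

\begin{proof}
Periodicity follows from $p_{j+d}=(1-\overline\zeta^{\,d})p_j$ and the choice of $c$. Fix an integer $k$ with $-a\le k\le d-a-1$ and let
\begin{equation*}
r:=\begin{cases}k-a-1,&\text{if }k>a,\\ d+k-a-1,&\text{if }k\le a,\end{cases}\qquad\qquad r':=d-k-a-1.
\end{equation*}
Both numbers lie in $\{0,\dots,d-1\}$. Up to nonzero factors independent of $j$, the quotient $p_j/p_{j-k+a+1}$ equals $p_j/p_{j-r}$, and $p_{j-k}/p_{j+a+1}$ equals $p_{j+a+1+r'}/p_{j+a+1}$. With $x=\overline\zeta q^j$ and $y=\zeta q^{-j}$, the sequence $g_j\overline{g_{j-k}}$ is therefore a nonzero multiple of $q^{-kj}\alpha(x)\beta(y)$, where
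\begin{align*}
\alpha(x)&:=(1+\varepsilon x)^{a-b}\prod_{n=0}^{r-1}\left(1-q^{-n}x\right),\\
\beta(y)&:=\left(1+\varepsilon q^ky\right)^{a-b}\prod_{n=a+2}^{a+1+r'}\left(1-q^{-n}y\right).
\end{align*}
By the $q$-binomial theorem, the coefficients of the two products are unimodular multiples of the Gaussian binomial coefficients $\binom rn_{1/q}$ and $\binom{r'}n_{1/q}$. These are nonzero because $r,r'<d$. Consequently, each of $\alpha_0,\dots,\alpha_{r+a-b}$ and $\beta_0,\dots,\beta_{r'+a-b}$ is a nonzero polynomial in $\varepsilon$ which does not depend on $\zeta$. We exclude the finitely many roots of these polynomials.

By Lemma \ref{lm:generic}, for almost every $\zeta$, the support of $V_gg(k,\cdot)$ consists of the residues of the integers from $-k-(r'+a-b)=b+1-d$ to $-k+r+a-b$. For $k\in O_a$, the upper end is $-b-1$ and the support is $O_b$. For $k\in I_a$, the upper end is $d-b-1$ and the support is $\Z_d$.
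\end{proof}

\section{Obstructions to large holes}

We will now show that both constructions are optimal. The first obstruction applies to rectangles in any position.

\begin{theorem}\label{thm:perimeter}
Let $g\in\C^d$ and let $K\times L\subseteq Z(g)$ be a rectangle with $w+h>d$. Then, $Z(g)$ contains $K\times\Z_d$ or $\Z_d\times L$.
\end{theorem}

\begin{proof}
Suppose that it contains neither. Then, $g\cdot\overline{T_kg}\ne0$ for some $k\in K$. The Fourier transform of this vector vanishes on $L$, so Lemma \ref{lm:basic} \ref{it:vdm} yields
\begin{equation}\label{eq:supp}
|\supp(g)|>h.
\end{equation}
A nontrivial linear combination of $h$ consecutive characters has at most $h-1$ zeros. Hence the vectors $M_{-l}g$, $l\in L$, are linearly independent. By Lemma \ref{lm:basic} \ref{it:dual}, the same argument applies to $\hat g$ and shows that the vectors $T_kg$, $k\in K$, are linearly independent. Since $\langle M_{-l}g,T_kg\rangle=V_gg(k,l)=0$ on $K\times L$, we obtain the contradiction $w+h\le d$.
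\end{proof}

Central rectangles require a finer analysis. Its starting point is that a large hole forces a first-order recurrence. Obtaining recurrences from a dimension count is a standard idea in the theory of holonomic sequences, cf.~\cite{Ze}.

\begin{lemma}\label{lm:rec}
Let $K\times L\subseteq Z(g)$ be a rectangle with $w,h\ge2$ and $2(w+h)>d+4$. Then, there exist polynomials $A,B$, not both zero, such that one of the following holds.
\begin{enumerate}[label=(\roman*)]
\item $\deg A,\deg B\le h-2$ and $A(q^j)g_{j+1}=B(q^j)g_j$ for all $j$.
\item $\deg A,\deg B\le w-2$ and $A(q^j)\hat g_{j+1}=B(q^j)\hat g_j$ for all $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $K=\{k_0,\dots,k_0+w-1\}$ and $L=\{l_0,\dots,l_0+h-1\}$. Consider the two families
\begin{align*}
&M_lT_{-k}g&&(0\le k\le1,\ 0\le l\le h-2),\\
&M_{l_0+h-1-l}T_{k_0+w-2-k}g&&(0\le k\le w-2,\ 0\le l\le1).
\end{align*}
Each inner product between the families is a unimodular multiple of a value of $V_gg$ on $K\times L$, so their spans are orthogonal. Together they have $2(w+h)-4>d$ members. Thus, one of them is linearly dependent.

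A dependence in the first family is statement (i). Up to a common unitary map and unimodular factors, the second family consists of the vectors $T_{-k}M_{-l}g$, whose Fourier transforms are $M_kT_{-l}\hat g$. A dependence among these is statement (ii).
\end{proof}

We will count zeros of polynomials along the \emph{orbits} $\{\zeta q^j\mid j\in\Z_d\}$, $\zeta\in\C\setminus\{0\}$, by means of the following inequality.

\begin{lemma}\label{lm:sumset}
Let $K$ be an interval of length $w$ and let $u,v:\Z_d\to\R$ satisfy $u(j)+v(j-k)\ge0$ for all $j\in\Z_d$ and $k\in K$. Then,
\begin{equation*}
\sum_{j\in\Z_d}\left(u(j)+v(j)\right)\ge(w-1)\left|\min u+\min v\right|.
\end{equation*}
\end{lemma}

\begin{proof}
This is clear if $\min u+\min v\ge0$. Otherwise, let $U_t:=\{u>t\}$ and $W_t:=\{-v>t\}$ for $t\in\R$. The assumption gives $W_t+K\subseteq U_t$, and in particular $|U_t|\ge|W_t|$.

For $\min u<t<-\min v$, we have $W_t\ne\emptyset$ and $U_t\ne\Z_d$. Forming the sumset with $\{0,1\}$ enlarges every nonempty proper subset of $\Z_d$, so $|U_t|\ge|W_t|+w-1$ for these $t$. The claim follows since the sum in question equals $\int_\R(|U_t|-|W_t|)\,dt$.
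\end{proof}

With these tools, we can prove that an ambiguity function supported in a thin plus shape is already supported in one of its two strips.

\begin{theorem}\label{thm:rigid}
Let $g\in\C^d$ and let $O_a\times O_b\subseteq Z(g)$ be a central rectangle with
\begin{equation*}
w+h+\min\{w,h\}>d+1.
\end{equation*}
Then, $Z(g)$ contains $O_a\times\Z_d$ or $\Z_d\times O_b$.
\end{theorem}

\begin{proof}
Since $w=d-2a-1$ and $h=d-2b-1$, the assumption means that $w\ge b+2$ and $h\ge a+2$. Thus, $w,h\ge2$, and both $2w+h$ and $w+2h$ are at least $d+3$. This gives $2(w+h)\ge\frac43d+4$, so Lemma \ref{lm:rec} applies. Passing to $\hat g$ exchanges the roles of $a$ and $b$. We may therefore assume that $g$ satisfies the recurrence (i).

Suppose that $O_a\times\Z_d\not\subseteq Z(g)$. As in \eqref{eq:supp}, we have $|\supp(g)|>h$, and hence neither $A$ nor $B$ is zero. Put $R:=B/A$. We will show that $\hat g$ is supported on $b+1$ consecutive residues, which implies $\Z_d\times O_b\subseteq Z(g)$ by Lemma \ref{lm:basic} \ref{it:dual}. For the rest of the proof, $K$ denotes the set of \emph{integers} $a+1,\dots,d-a-1$.

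\medskip\noindent\emph{Step 1: Identities between rational functions.}
For $k\in K$, define
\begin{equation*}
P_k(z):=\frac1d\sum_{l=-b}^bV_gg(k,l)z^l,\qquad\text{so that}\qquad P_k(q^j)=g_j\overline{g_{j-k}}.
\end{equation*}
We claim that
\begin{align}
A(z)P_{k+1}(qz)&=B(z)P_k(z)&&(k,k+1\in K),\label{eq:shift}\\
P_{d-k}(z)&=P_k^*(q^kz)&&(k\in K).\label{eq:herm}
\end{align}
Both identities hold at all $d$-th roots of unity. All exponents involved lie between $-b$ and $b+h-2$, which is a range of $d-2$ integers. Hence both hold identically. In particular, since one of the $P_k$ is nonzero, all of them are.

Let $R_k(z):=\prod_{n=0}^{k-1}R(q^nz)$. As $R_d$ is invariant under $z\mapsto qz$, there is a rational function $N$ with $R_d(z)=N(z^d)$. By \eqref{eq:shift}, there is a single rational function $G\ne0$ such that
\begin{equation}\label{eq:PG}
P_k(q^kz)=G(z)R_k(z)\qquad(k\in K).
\end{equation}
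Inserting this into \eqref{eq:herm} gives $G(q^kz)R_{d-k}(q^kz)=G^*(z)R_k^*(z)$. After multiplication by $R_k(z)$, this becomes
\begin{equation*}
N(z^d)\,G(q^kz)=G^*(z)R_k(z)R_k^*(z)\qquad(k\in K).
\end{equation*}
Dividing these equations for two consecutive values of $k$ yields the first of the identities
\begin{equation}\label{eq:G}
G(qz)=R(z)R^*(z)G(z),\qquad\qquad G^*(z)=N(z^d)G(z),
\end{equation}
and substituting it back yields the second. The second identity implies $NN^*=1$, so $|N|=1$ on $\T$.

\medskip\noindent\emph{Step 2: The degree of $N$ is at most one.}
For $\xi\in\C$, let $n_k(\xi)$ be the number of zeros of the polynomial $z^bP_k(z)$ with $z^d=\xi$, counted with multiplicity. Let $n_k(\infty):=2b-\deg(z^bP_k)$. These numbers are nonnegative, and by \eqref{eq:shift},
\begin{equation*}
n_{k+1}(\xi)-n_k(\xi)=\sum_{\zeta^d=\xi}\ord_\zeta R=\ord_\xi N\qquad(\xi\in\C\cup\{\infty\}).
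\end{equation*}
From now on, let $\nu:=n_{d-a-1}$. Summing over $k$ gives
\begin{equation}\label{eq:costN}
\nu(\xi)\ge(w-1)\ord_\xi N,
\end{equation}
whereas
\begin{equation}\label{eq:total}
\sum_{\xi\in\C\cup\{\infty\}}\nu(\xi)=2b<2(w-1).
\end{equation}
Therefore, $N$ has at most one zero on the Riemann sphere, counted with multiplicity.

\medskip\noindent\emph{Step 3: The function $N$ is constant.}
Suppose that $N$ has degree one. Its zero $\xi_0$ does not lie on $\T$, and $\nu(\xi_0)\ge w-1$ by \eqref{eq:costN}. Moreover, $N$ restricts to a homeomorphism of $\T$, so $z\mapsto N(z^d)$ has winding number $\pm d$ on $\T$.

We claim that $G$ has odd order at some $\zeta\in\T$. Otherwise, $\sigma:=G/|G|$ extends to a continuous function on $\T$. By \eqref{eq:G}, it satisfies $\sigma(qz)=\sigma(z)$ and $N(z^d)=\sigma(z)^{-2}$. The first equation shows that the winding number of $\sigma$ is divisible by $d$. The second then shows that $\pm d$ is divisible by $2d$, which is absurd.

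For such a point $\zeta$, let $u(j):=\frac12\ord_{\zeta q^j}G$. Since $R$ and $R^*$ have the same order at each point of $\T$, \eqref{eq:G} gives $u(j+1)-u(j)=\ord_{\zeta q^j}R$. Hence all values of $u$ lie in $\frac12+\Z$. By \eqref{eq:PG}, for all $k\in K$,
\begin{equation*}
0\le\ord_{\zeta q^j}P_k=2u(j-k)+\left(u(j)-u(j-k)\right)=u(j)+u(j-k).
\end{equation*}
Lemma \ref{lm:sumset} with $v=u$ yields $\nu(\zeta^d)\ge(w-1)|2\min u|\ge w-1$. As $\zeta^d\ne\xi_0$, this contradicts \eqref{eq:total}.

\medskip\noindent\emph{Step 4: Factorisation of $P_k$.}
Since $N$ is constant, $R$ has order $0$ at $0$ and $\infty$, and its orders sum to zero along every orbit. On each orbit, there is thus a unique function $\gamma:\Z_d\to\Z$ with $\gamma(j+1)-\gamma(j)=\ord_{\zeta q^j}R$ and $\min\gamma=0$. It vanishes for all but finitely many orbits. Let $\Gamma$ be the polynomial with $\Gamma(0)=1$ that has order $\gamma(j)$ at $\zeta q^j$. Comparing zeros and poles, we find a constant $c$ with
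\begin{equation*}
R(z)=c\,\frac{\Gamma(qz)}{\Gamma(z)}.
\end{equation*}
Then $N=c^d$, and so $|c|=1$. By \eqref{eq:G}, we can write $G(z)=\Theta(z^d)\Gamma(z)\Gamma^*(z)$ with a rational function $\Theta$ satisfying $\Theta^*=c^d\Theta$. Now \eqref{eq:PG} reads
\begin{equation}\label{eq:fact}
P_k(z)=c^k\,\Theta(z^d)\,\Gamma(z)\,\Gamma^*(q^{-k}z)\qquad(k\in K).
\end{equation}
For $\zeta\in\C\setminus\{0\}$ and $\xi=\zeta^d$, we apply Lemma \ref{lm:sumset} to
\begin{equation*}
u(j):=\ord_\xi\Theta+\ord_{\zeta q^j}\Gamma\qquad\text{and}\qquad v(j):=\ord_{\zeta q^j}\Gamma^*.
\end{equation*}
Neither $\Gamma$ nor $\Gamma^*$ vanishes on a whole orbit, so we obtain $\nu(\xi)\ge(w-1)|\ord_\xi\Theta|$. By \eqref{eq:total}, the total number of zeros and poles of $\Theta$ in $\C\setminus\{0\}$, with multiplicity, is at most one.

On the other hand, $\Theta^*=c^d\Theta$ implies $\ord_0\Theta=\ord_\infty\Theta$. The orders of $\Theta$ on $\C\setminus\{0\}$ therefore sum to the even number $-2\ord_0\Theta$. It follows that $\Theta$ has no zeros or poles at all, i.e.\ it is a constant $\theta\ne0$. Comparing the largest exponents in \eqref{eq:fact} shows that $\deg\Gamma\le b$.

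\medskip\noindent\emph{Step 5: Recovering $g$.}
Let $f_j:=c^j\Gamma(q^j)$ for $j\in\Z$. By \eqref{eq:fact},
\begin{equation}\label{eq:gf}
g_j\overline{g_n}=\theta f_j\overline{f_n}\qquad\text{whenever }j-n\in K.
\end{equation}
The set $E:=\{j\in\Z\mid f_j=0\}$ consists of at most $b\le w-2$ residue classes. For every $j$, there is thus some $n\notin E$ with $j-n\in K$. By \eqref{eq:gf}, this shows first that $g_j\ne0$ for $j\notin E$, and then that $g_j=0$ for $j\in E$.

Let $j<j'$ be neighbouring elements of $\Z\setminus E$, and let $t:=j'-j-1\le b$. There are $w-t-1>b-t$ integers $n$ for which both $j-n$ and $j'-n$ lie in $K$. They all satisfy $j'-d<n<j$, and at most $b-t$ integers in this range belong to $E$. Choosing $n\notin E$ among them, we obtain
\begin{equation*}
g_j/f_j=\theta\,\overline{f_n/g_n}=g_{j'}/f_{j'}.
\end{equation*}
Hence $g$ is a nonzero multiple of $f$. Since $g$ is $d$-periodic, we have $c^d=1$. As $\deg\Gamma\le b$, the vector $\hat g$ is supported on $b+1$ consecutive residues, as claimed.
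\end{proof}

We add two comments on the origin of the threshold.

\begin{remarks}\mbox{}
\begin{enumerate}[label=\arabic*)]
\item In Steps 2--4, each obstacle to the factorisation of $P_k$ uses up $w-1$ of the $2b$ available zeros. A single obstacle would only give $w-1\le2b$, which is the bound $w+h\le d$ of Theorem \ref{thm:perimeter}. The symmetry \eqref{eq:herm} prevents an obstacle from occurring alone, and this is why central holes are smaller than axial ones.
\item The constant $\frac13$ has a classical counterpart in the planar view-obstruction problem \cite{Cu}. In $\R^2/\Z^2$, every line through the origin other than the axes meets the square $[\frac13,\frac23]^2$, and the line of slope $2$ only touches it. The ambiguity function of a discrete chirp is supported on a line. For $g_j=q^{j^2}$, this is the line $l=2k$, which avoids $O_a\times O_b$ whenever $w\le b+1$. Theorem \ref{thm:rigid} says that arbitrary windows obey the same bound as lines.
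\end{enumerate}
\end{remarks}

\section{Rectangular holes and STFT phase retrieval}

It remains to decide which of our windows do phase retrieval. For most central squares, this follows from \cite[Corollary 3.2]{B26}. To cover the other rectangles, we use the following criterion.

\begin{lemma}\label{lm:PR}
If $Z(g)$ is contained in a rectangle $K\times L$ with $(d-w+1)(d-h+1)>2d$, then $g$ does phase retrieval.
\end{lemma}

\begin{proof}
Let $|V_gf|=|V_g\tilde f|$ and consider the matrix $X_{j,n}:=f_j\overline{f_n}-\tilde f_j\overline{\tilde f_n}$, whose rank is at most two. We have to show that $X=0$. By Lemma \ref{lm:basic} \ref{it:rel}, the cyclic diagonal $(X_{j,j-k})_j$ vanishes for $k\notin K$, and its Fourier transform is always supported in $L$.

Suppose that $X\ne0$, and let $k$ be the first element of $K$ with a nonzero diagonal. This diagonal has at least $d-h+1$ nonzero entries by Lemma \ref{lm:basic} \ref{it:vdm}. The $d-w$ preceding diagonals vanish. For every set $J$ of $d-w+1$ consecutive integers, the submatrix $(X_{j,n-k})_{j,n\in J}$ is therefore triangular, and so it has at most two nonzero diagonal entries. Summing over the $d$ translates of $J$ gives $(d-w+1)(d-h+1)\le2d$, a contradiction.
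\end{proof}

We can now state the classification.

\begin{theorem}\label{thm:main}
A rectangle $H\subseteq\Z_d^2$ is the zero set $Z(g)$ of a window $g\in\C^d$ if and only if
\begin{enumerate}[label=(\roman*)]
\item $H$ is axial and $w+h\le d$, or
\item $H$ is central and $w+h+\min\{w,h\}\le d+1$.
\end{enumerate}
Such a window does phase retrieval if and only if $\max\{w,h\}\le d-2$.
\end{theorem}

\begin{proof}
The conditions are necessary by Lemma \ref{lm:basic} \ref{it:sym} and Theorems \ref{thm:perimeter} and \ref{thm:rigid}. They are sufficient by Theorems \ref{thm:central} and \ref{thm:axial}, since passing to $\hat g$ exchanges the two sides of $H$.

In both cases we have $w+h\le d$. The number
\begin{equation*}
(d-w+1)(d-h+1)-2d=d(d-w-h)+(w-1)(h-1)
\end{equation*}
is thus positive unless $\{w,h\}=\{1,d-1\}$. By Lemma \ref{lm:PR}, phase retrieval holds if $\max\{w,h\}\le d-2$.

In the remaining case, we may assume by time-frequency duality that $w=1$ and $h=d-1$. If $H=\{0\}\times O_0$, the ambiguity functions of $\delta_0$ and $\delta_1$ agree outside $H$. Otherwise, $d$ is even and $H$ is the column $k=\frac d2$ without one point $(\frac d2,l_0)$. Choose $\gamma\in\{1,i\}$ with $\overline\gamma+(-1)^{l_0}\gamma=0$. Then, the ambiguity functions of $\delta_0\pm\gamma\delta_{d/2}$ agree outside $H$. In either case, phase retrieval fails by Lemma \ref{lm:basic} \ref{it:rel}.
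\end{proof}

In particular, we can say to what extent the two proportions found in \cite{B26} are realised by windows.

\begin{corollary}\label{cor:sizes}
Let $d\ge5$.
\begin{enumerate}[label=\alph*)]
\item For $0\le m\le\frac d2-1$, there exists $g\in\C^d$ with $\supp(V_gg)=\Omega_m$ if and only if $m\ge\frac{d-2}{3}$. Every such window does phase retrieval.
\item There exists a window doing phase retrieval whose zero set is a rectangle with at least $\frac{d^2}{4}-1$ points.
\item If $g$ does phase retrieval, every rectangle contained in $Z(g)$ has at most $\frac{d^2}{4}$ points, and every central square contained in $Z(g)$ has side at most $\frac{d+1}{3}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part a) is Theorem \ref{thm:main} with $w=h=d-2m-1$. For b), choose an odd $h$ with $|h-\frac d2|\le1$ and the axial rectangle $O_a\times I_a$ with $h=2a+1$. Its width is $d-h$, and both sides are at most $d-2$. For c), recall that $Z(g)$ contains no full row or column, and apply Theorems \ref{thm:perimeter} and \ref{thm:rigid}.
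\end{proof}

\section{Holes in the continuous setting}

For $f,g\in L^2(\R)$, let $V_gf(x,\omega):=\int_\R f(t)\overline{g(t-x)}e^{-2\pi i\omega t}\,dt$ and $T_xf:=f(\cdot-x)$. Parts \ref{it:sym}--\ref{it:rel} of Lemma \ref{lm:basic} remain true, and the class of zero sets of ambiguity functions is invariant under rotations \cite[Section 2]{DJLT}. We will see that there is no analogue of Theorem \ref{thm:central} here, however wide the two strips are.

We use the following facts about the Hardy spaces $H^p$ of the upper half-plane, $p\in\{1,2\}$, see \cite[Chapter II]{Ga}. The space $H^p$ consists of the $L^p$ functions whose Fourier transform vanishes on $(-\infty,0)$. If $0\ne F\in H^p$, then $\log|F|\in L^1(\frac{dt}{1+t^2})$. Conversely, every $L^p$ function with this property has the modulus of an outer function in $H^p$. Every nonzero $F\in H^p$ factors, uniquely up to constants, into an exponential $e^{i\sigma t}$ with $\sigma\ge0$, an outer function and a \emph{reduced} inner function. By the latter we mean a Blaschke product times the singular inner function of a measure on $\R$. Divisibility of reduced inner functions amounts to comparing multiplicities of zeros and singular measures, and every family of them has a greatest common divisor.

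\begin{theorem}\label{thm:cont}
Let $g\in L^2(\R)$ and suppose that $V_gg$ vanishes on $I\times(-\infty,b)$, where $I$ is a nonempty open interval and $b\in\R$. Then, at least one of the following holds.
\begin{enumerate}[label=(\roman*)]
\item $V_gg$ vanishes on $I\times\R$.
\item The function $e^{-\pi ist^2}g(t)$ is bandlimited for some $s\in\R$. In particular, $V_gg$ is supported in a strip $\{|\omega-sx|\le r\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that (i) fails. After shrinking $I$, we may assume that it is bounded. We write $F\sim\tilde F$ if $F(t)=ce^{i\sigma t}\tilde F(t)$ almost everywhere for some $c\in\T$ and $\sigma\in\R$.

For $x\in I$, the function $F_x(t):=e^{-2\pi ibt}g(t)\overline{g(t-x)}$ belongs to $H^1$, and one of these functions is nonzero. It follows that $\log|g|\in L^1(\frac{dt}{1+t^2})$. Hence all $F_x$ are nonzero, and there is an outer function $\Phi\in H^2$ with $|\Phi|=|g|$. We obtain reduced inner functions $S_x$ with
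\begin{equation*}
g\cdot T_x\overline g\sim S_x\cdot\Phi\cdot T_x\Phi\qquad(x\in I).
\end{equation*}

Let $J$ be the middle third of $I$ and put
\begin{equation*}
U:=\gcd\{S_y\mid y\in J\},\qquad W:=\gcd\{T_{-y}S_y\mid y\in J\}.
\end{equation*}
For $x,y,y'\in J$, we have $y+y'-x\in I$, and the definition of $F_x$ gives
\begin{equation*}
F_x\cdot T_{x-y'}F_{y+y'-x}=F_y\cdot T_{x-y'}F_{y'}.
\end{equation*}
Thus, $S_x$ divides $S_y\cdot T_xT_{-y'}S_{y'}$. Taking greatest common divisors over $y$ and then over $y'$ shows that $S_x$ divides $U\cdot T_xW$.

Conversely, both $U$ and $T_xW$ divide $S_x$, and they are coprime for almost every $x$. Indeed, they have a common zero for only countably many $x$. Moreover, the singular measure of $U$ is carried by a Borel set $E$ of Lebesgue measure zero, and the singular measure $\mu$ of $W$ satisfies $\int_\R\mu(E-x)\,dx=0$ by Fubini's theorem. We conclude that $S_x\sim U\cdot T_xW$ for almost every $x\in J$. For these $x$, the unimodular functions $\varphi:=g/(U\Phi)$ and $\psi:=\overline g/(W\Phi)$ satisfy
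\begin{equation}\label{eq:phipsi}
T_x\psi\sim\overline\varphi.
\end{equation}

The set of all $y$ with $T_y\psi\sim\psi$ is a subgroup of $\R$. By \eqref{eq:phipsi}, it contains a neighbourhood of $0$, so it equals $\R$. Write $T_y\psi=c(y)e^{i\sigma(y)t}\psi$. The function $\sigma$ is additive. It is also continuous at $0$, because $\overline\psi\cdot T_y\psi\to1$ in $L^1([0,1])$ as $y\to0$. Hence $\sigma(y)=2\pi sy$ for some $s\in\R$. Then, $e^{\pi ist^2}\psi$ is an eigenfunction of all translations, and thus a multiple of a character. This gives $\psi\sim e^{-\pi ist^2}$ and, by \eqref{eq:phipsi}, $\varphi\sim e^{\pi ist^2}$.

For $g_0:=e^{-\pi ist^2}g$, we have shown that $g_0\sim U\Phi\in H^2$ and $\overline{g_0}\sim W\Phi\in H^2$. The spectrum of $g_0$ is therefore bounded from below and from above. The last claim follows from $|V_gg(x,\omega)|=|V_{g_0}g_0(x,\omega-sx)|$.
\end{proof}

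\begin{corollary}\label{cor:cont}
Let $0\ne g\in L^2(\R)$.
\begin{enumerate}[label=\alph*)]
\item If $V_gg$ is supported in $([-a,a]\times\R)\cup(\R\times[-b,b])$ for some $a,b>0$, then it is supported in one of these two strips.
\item If $V_gg$ vanishes on an open sector with any vertex and any positive angle, then it is supported in a strip.
\item If $g$ does phase retrieval, then every open convex set on which $V_gg$ vanishes is bounded.
\end{enumerate}
\end{corollary}

\begin{proof}\mbox{}
\begin{enumerate}[label=\alph*)]
\item Suppose that $V_gg$ is supported in neither strip. By symmetry, it does not vanish on $(a,\infty)\times\R$, so alternative (ii) of Theorem \ref{thm:cont} holds. Then, $g\ne0$ almost everywhere, and no column $V_gg(x,\cdot)$ vanishes identically. For large $x$, such a column is supported both in $[-b,b]$ and in $[sx-r,sx+r]$. Hence $s=0$, and $g$ is bandlimited. The same argument shows that $\hat g$ is bandlimited, which is impossible for $g\ne0$.
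\item After a rotation, we may assume that $(0,-1)$ is an interior direction of the sector. The sector then contains $(-1,1)\times(-\infty,b)$ for some $b$. Alternative (i) is excluded by $V_gg(0,0)\ne0$.
\item An unbounded open convex set contains a half-strip. By Theorem \ref{thm:cont} and rotation invariance, $V_gg$ then vanishes on a full open strip. Rotations preserve phase retrieval, so we may take this strip to be $I\times\R$, where necessarily $0\notin I$. Choose nonzero $f_1,f_2\in L^2(\R)$ with $\supp(f_1)-\supp(f_2)\subseteq I$. The signals $f_1\pm f_2$ are not proportional, and their ambiguity functions agree outside $(I\cup-I)\times\R$. Thus, $g$ does not do phase retrieval.\qedhere
\end{enumerate}
\end{proof}

\section{Conclusion and outlook}

Theorem \ref{thm:main} determines all rectangular zero sets of ambiguity functions on $\Z_d^2$, and the answer does not depend on the factorisation of $d$. The central hole covering a ninth of the plane, which is permitted by \cite{B26}, is realised by explicit windows in even as well as odd dimensions. The larger central hole permitted in prime dimensions cannot be realised. A quarter of the plane can nevertheless be removed without losing phase retrieval, provided that the hole is moved onto an axis.\\

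We have not determined which non-symmetric rectangles can be \emph{contained} in the zero set of a window doing phase retrieval. Theorem \ref{thm:perimeter} and Lemma \ref{lm:rec} apply in every position, so the method may be able to describe the largest hole as a function of its centre. Our obstructions also use that the zeros are consecutive, and they give no bound on the total number of zeros. Finally, it would be useful to have a quantitative form of Theorem \ref{thm:rigid} for ambiguity functions that are merely small on a central square.\\

In the continuous setting, the proof of Theorem \ref{thm:cont} relies on factorisation in one complex variable. We do not know which unbounded convex holes are compatible with phase retrieval in $L^2(\R^n)$ for $n\ge2$.

\end{document}
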